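# How Much Signalling Does Bandwidth Sharing for Real-time Traffic Need?

Claude

*Autonomous unpublished manuscript*

*Abstract*—Operators carrying real-time traffic can lend each other idle timeslots, but the optimal policy of George and Joseph needs all arrivals of all operators in every period. We ask how much of the gain survives when each operator may broadcast only $b$ bits per period. We consider $m$ operators in one region, with loads independent across operators and periods, and with each packet sent at most once. For $b=0$ and arbitrary load distributions, we determine the least packet loss up to a factor polynomial in the numbers of operators and clients. For identical binomial loads in a moderate-deviation regime, we measure the gain by the *effective pool size*, the factor by which sharing multiplies the loss exponent. It is $1$ without sharing and $m$ with full information. With no signalling it is exactly $2$, for every $m\ge2$. With $L=2^b$ symbols it is within absolute constant factors of $m^{1-1/(2^L-1)}$, even if signalling is interactive. For simultaneous reports we also find the leading constant as $m\to\infty$: one bit gives $(2/3+o(1))m^{2/3}$. If ideal erasure coding across packets is allowed instead, a pool size of order $m$ needs no signalling.

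## I. INTRODUCTION

A real-time packet cannot wait for a quieter moment, so an operator that wants few losses must hold spare timeslots. George and Joseph [1] showed how operators can lend these to one another while keeping each pair in balance. Their policy solves a joint optimization problem in every period, using everyone's arrivals. They point out this need for coordination and ask for a less dynamic alternative. Their later policy [2] fixes the division of timeslots for many periods at a time.

A division fixed in advance can correct a difference in mean loads. It cannot respond to fluctuations, and between identical operators with memoryless traffic it gains nothing. We therefore keep sharing dynamic and restrict the information instead: *how much must operators tell each other to obtain the gain from pooling?*

For two operators the answer is almost nothing. Suppose each owns $T$ timeslots per period, and they have $A_1,A_2\le 2T$ packets. Let them fill the $2T$ timeslots from opposite ends, without exchanging any message. They lose $2(A_1+A_2-2T)^+$ packets to collisions, only twice as many as a central scheduler would drop.

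We show that further silent operators do not improve the loss exponent of this arrangement. A single bit per operator makes the gain grow with the number of operators, and very few bits recover nearly all of it.

### A. Main Contributions

Throughout, loads are independent across operators and periods. In items 1–3, each packet is sent at most once.

1) For arbitrary load distributions, we characterize the least loss without signalling up to polynomial factors. For identical distributions we prove a lower bound on the loss per operator that does not depend on $m$ (Theorems 1 and 2).
2) For identical binomial loads in the regime of Section III-B, we determine the effective pool size for all $m$ and $L$ up to absolute constants. The full gain appears at the threshold $L=\log_2\log_2 m$. The converse allows interaction and collisions, while the matching policy uses neither and obeys the sharing constraints of [1] (Theorem 3).
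3) In the same regime, we give an exact variational formula for simultaneous reports and evaluate it for large $m$ (Theorem 4).
4) In the same regime, we show that ideal erasure coding raises the silent pool size to between $(1/e-o(1))m$ and $\lfloor m/2\rfloor+1$ (Theorem 5).

### B. Organization of the paper

Section II reviews earlier work and Section III sets up the model. Section IV gives the policies and their guarantees, and Section V gives numerical values. Section VI concludes. The proofs are in the Appendix.

## II. RELATED WORK

**On sharing for real-time traffic:** Timely throughput and the frame-based model are due to Hou, Borkar and Kumar [3]. Sharing was added in [1] and extended to video quality in [4]. Both use current information from all operators. The semi-static policy of [2] converges to the best static division, which is close to dynamic sharing in the video-quality simulations reported there. For our objective and identical operators, these two approaches give pool sizes at most $m$ and $1$ respectively. We know of no earlier result for the range between them. Economies of scale under full pooling are reviewed in [5].

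**On sharing without communication:** Filling from opposite ends is the classical layout for two stacks, and Knuth notes that it has no analogue for three [6]. Cellular systems have long borrowed channels from the far end of a neighbour's ordered list [7]. Predictable occupation of frames without carrier sensing is studied in [8]. We do not claim the opposite-ends idea. Our contribution here is the bound over all policies. Bubeck and Budzinski [9] study two silent players who learn channel qualities, whereas our operators are uncertain about each other's demand. The coded policy in Theorem 5 adapts the product construction of Massey and Mathys [10].

**On allocation from short reports:** Auctions with few bits per bidder, including the optimality of threshold reports, are analysed in [11]. Quantizers for selecting the best user are designed in [12], [13]. These works award one resource and measure expected value. We must fit a sum of demands, and we measure rare failures. Our converses use the rectangle property of communication protocols [14].

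## III. SYSTEM MODEL

We take one region of the model in [1]. There are $m\ge2$ operators. Each has $N$ clients and owns $T$ timeslots per period on its own band, so there are $mT$ distinct timeslots.

**Arrivals:** At the start of a period, operator $i$ receives $A_i\in\{0,\dots,N\}$ packets, which expire at the end of the period. We call $A_i$ its *load*. Loads are independent across operators and i.i.d. over periods, which is a special case of the Markov arrivals in [1]. Write $p_i(k)=\Pr(A_i\ge k)$.

**Transmission:** A packet takes one timeslot and, as in [1], is sent at most once. An operator sends at most one packet in a timeslot. A packet is *blocked* if it is not sent, or if another operator transmits in the same timeslot. The policies of [1] never collide, so allowing collisions only strengthens our converses.

**Loss:** The *loss* $\ell$ is the long-run expected number of blocked packets per period. If unblocked packets are delivered with a common probability $P$, the total timely throughput is $P(\sum_i\mathbb EA_i-\ell)$.

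### A. Signalling Model

After the arrivals, the operators broadcast messages. The transcript so far determines who speaks next and from which alphabet. Each operator then chooses its timeslots from its own load and the transcript. It learns nothing else during the period.

A policy is *$L$-ary* if, for each operator, the product of the alphabet sizes it uses in a period is always at most $L$. Thus $b$ bits correspond to $L=2^b$. The policy is *simultaneous* if each operator sends one symbol without hearing the others, and *silent* if $L=1$.

Policies may use common randomness and everything that happened in earlier periods. Conditioning on these leaves the law of the current loads unchanged. It therefore suffices to prove lower bounds on $\ell$ for deterministic one-period policies.

A policy is *balanced* if any two operators use each other's timeslots at equal long-run rates. This is constraint (2) of [1] with sharing bound zero. Our converses do not assume it.

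### B. Effective Pool Size

Proposition 1 and Theorems 3–5 concern the following regime. Each client has a packet independently with a fixed probability $\alpha\in(0,1)$, so $A_i\sim\mathrm{Bin}(N,\alpha)$. We fix $m$ and $L$, and let $N\to\infty$ with

$$T=n_0+\Delta,\qquad n_0=\lceil N\alpha\rceil,\qquad \sqrt{N\ln N}\ll\Delta\ll N. \tag{1}$$

Put $R_N=\Delta^2/(2N\alpha(1-\alpha))$. Without sharing the loss is $e^{-(1+o(1))R_N}$, and with full information the least loss is $e^{-(m+o(1))R_N}$ (Appendix A). We therefore define the *effective pool size*

$$d(m,L)=\limsup_{N\to\infty}\frac{-\ln\ell^*_N}{R_N},$$

where $\ell_N^*$ is the least loss of an $L$-ary policy. Define $d_{\rm sim}(m,L)$ in the same way for simultaneous policies. A pool size $d$ divides the margin $\Delta$ needed for a given loss exponent by $\sqrt d$. Limits in $m$ are always taken after the limit in $N$.

## IV. SHARING POLICIES WITH LIMITED SIGNALLING

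The first policy arranges the opposite-ends rule in a ring.

---

**Silent Ring Policy**

For $1\le k\le T$, each operator sends its $k$th packet in its own timeslot $k$, and its $(T+k)$th packet in timeslot $T+1-k$ of the next operator on the ring. Further packets are dropped. The direction of the ring is reversed in every period.

---

The second policy is for regime (1). It spaces its reporting thresholds by iterating a quadratic map.

---

**Quadratic Threshold Policy** (parameter $0<\lambda\le m/4$)

Let $y_0=0$, $y_{l+1}=\lambda+y_l^2$ and $z_l=\Delta y_l/(2\lambda)$.

1) Operator $i$ broadcasts the largest $l_i\in\{0,\dots,L-1\}$ with $z_{l_i}\le(A_i-n_0)^+$. This is a claim for $K_i=n_0+\lfloor z_{l_i+1}\rfloor$ timeslots.
2) If $\sum_iK_i>mT$, nothing is shared. Otherwise each operator with $K_i<T$ offers $T-K_i$ timeslots. Each operator with $K_i>T$ receives $K_i-T$ of the offered timeslots, drawn uniformly without overlap.
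3) Each operator fills its own remaining timeslots first, and then those it received.

---

Each threshold is a constant plus a multiple of the square of the previous one. The total claim is therefore controlled by the sum of squared excess loads, which is also what determines how unlikely a load vector is.

### A. Optimality without Signalling

**Theorem 1.** *For arbitrary load distributions, let*

$$\varepsilon=\max_{\substack{k\in\mathbb Z_+^m\\ k_1+\dots+k_m=mT+1}}\ \min_{i\ne j}\ p_i(k_i)\,p_j(k_j).$$

*The least loss $\ell^*$ of a silent policy satisfies $\varepsilon/\binom m2\le\ell^*\le m^2N\varepsilon$.*

With full information, the corresponding expression has the product of all $m$ tail probabilities. Silence keeps only the two smallest factors.

For identical operators the polynomial factors can be avoided. Let $A$ have the common load distribution. The loss without sharing is $\ell_0=m\,\mathbb E(A-T)^+$. Since $t\mapsto\mathbb E(A-t)^+$ is convex, no division into exclusive shares chosen before the arrivals does better.

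**Theorem 2.** *If the loads are identically distributed, every silent policy has*

$$\ell\ge\Pr(A\ge T)\,\ell_0.$$

*The ring policy is balanced and has $\ell\le m\,\mathbb E(A_1+A_2-2T)^+$.*

The ring thus loses at most twice as much per operator as a fully coordinated pair.

### B. Optimality with Signalling

Throughout, $\gamma=1/(2^L-1)$.

**Proposition 1.** *In regime (1), if $y_L^2\ge\lambda m$, the threshold policy achieves pool size at least $m/(4\lambda)$. It is balanced, never collides, and lends only timeslots that their owner does not need.*

If a timeslot is counted as shared when the borrower uses it, the policy therefore satisfies constraints (2)–(8) of [1].

**Theorem 3.** *In regime (1), $d(m,1)=2$ for all $m\ge2$. For all $m\ge2$ and $L\ge1$,*

$$\tfrac14\,m^{1-\gamma}\ \le\ d_{\rm sim}(m,L)\ \le\ d(m,L)\ \le\ 114\,m^{1-\gamma}. \tag{2}$$

*Moreover, $d_{\rm sim}(m,L)/m\to1$ if $L-\log_2\log_2m\to+\infty$, and $d(m,L)/m\to0$ if $L-\log_2\log_2m\to-\infty$.*

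Zero, one, two and three bits give pool sizes of order $1$, $m^{2/3}$, $m^{14/15}$ and $m^{254/255}$. Interaction improves these by at most a constant factor.

For simultaneous reports we can be exact. A *threshold system* $\Theta$ consists of sets $\Theta_i\subset[0,\infty)$ with $0\in\Theta_i$ and $|\Theta_i|\le L$. Let $Q_i(t)$ be the largest element of $\Theta_i$ not exceeding $t$. For $x\in\mathbb R_+^m$, put

$$J_\Theta(x)=\max_{i\ne j}\Big[x_i^2+x_j^2+\sum_{r\ne i,j}Q_r(x_r)^2\Big].$$

Define

$$c(\Theta)=\sup\Big\{\sum_ix_i:J_\Theta(x)\le1\Big\},\qquad c(m,L)=\inf_\Theta c(\Theta).$$

**Theorem 4.** *In regime (1), $d_{\rm sim}(m,L)=m^2/c(m,L)^2$. For fixed $L\ge2$ and $m\to\infty$,*

$$d_{\rm sim}(m,L)\sim\tfrac14\,(1-\gamma)^{1-\gamma}(1+\gamma)^{1+\gamma}\Big(\tfrac{27}{2}\Big)^{\gamma}m^{1-\gamma}. \tag{3}$$

*In particular, $d_{\rm sim}(m,2)\sim\frac23m^{2/3}$.*

### C. The Role of Single Transmissions

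The converses above rest on the fact that a blocked packet can be blamed on at most two operators. Coding removes this property. In a *coded* policy, an operator may transmit in any set of timeslots, and it has no blocked packet if and only if at least $A_i$ of its transmissions avoid collision. This models an ideal erasure code over otherwise reliable channels. It requires each client to decode its operator's whole period.

**Theorem 5.** *In regime (1), the pool size $d_{\rm cod}(m)$ of silent coded policies is at most $\lfloor m/2\rfloor+1$ for every $m\ge2$. It is at least $(1/e-o(1))m$ as $m\to\infty$.*

For two or three silent operators, even coding leaves the pool size at $2$.

## V. PERFORMANCE EVALUATION

Table I uses $N=10$ and $T=5$, as in the simulations of [1], with equal arrival rates. The entries are computed from binomial tails, formula (5) below and Theorem 2. They hold for every $m\ge2$.

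TABLE I: Blocked packets per operator per period

| $\alpha$ | No sharing | Ring policy | Lower bound for silent policies |
|---|---|---|---|
| 0.1 | $1.6\times10^{-4}$ | $7.7\times10^{-7}$ | $2.6\times10^{-7}$ |
| 0.2 | $7.3\times10^{-3}$ | $6.8\times10^{-4}$ | $2.4\times10^{-4}$ |
| 0.3 | $6.0\times10^{-2}$ | $2.4\times10^{-2}$ | $9.0\times10^{-3}$ |
| 0.5 | $0.62$ | $0.88$ | $0.38$ |

In every row the ring is within a factor of about three of the bound. It helps most at light load. When the mean load equals $T$, collisions make it worse than not sharing.

For the threshold policy, the choices $(L,\lambda)=(4,1)$, $(8,0.4)$ and $(16,0.29)$ give $y_L=26$, $y_L>16.6$ and $y_L>68$. By Proposition 1, for $4\le m\le600$ in regime (1), two, three and four bits guarantee pool sizes of $0.25m$, $0.625m$ and $0.86m$.

## VI. CONCLUSIONS

For identical operators in regime (1), with each packet sent at most once, silent sharing is worth a pool of exactly two. An alphabet of $L$ symbols is worth a pool of order $m^{1-1/(2^L-1)}$. Exact loads need not be exchanged, and the report length does not grow with the number of clients.

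We have not found the leading constants for interactive or coded policies. Our budget bounds the longest report, as a reserved control channel would, and a bound on average length is a different problem. Markov arrivals also remain open, since past periods then carry information about current loads.

## APPENDIX

### A. Three Lemmas

Fix a deterministic $L$-ary policy. A *cell* is the set of load vectors producing a given transcript. We use two standard facts [14].

- **(F1)** Every cell is a product set. Indeed, consistency with a transcript is a separate condition on each load.
- **(F2)** If all loads but one are fixed, at most $L$ transcripts occur. Indeed, the protocol then branches only at one operator's messages. Choosing these uniformly at random reaches each possible transcript with probability at least $1/L$.

**Lemma 1.** *Let a load vector $a$ have total greater than $mT$. There are $i\ne j$ such that a packet is blocked at every $a'$ in the cell of $a$ with $a'_i=a_i$ and $a'_j=a_j$.*

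*Proof.* At $a$, either some operator $i$ withholds a packet, in which case take any $j\ne i$, or two operators $i,j$ collide. Their actions depend only on their own loads and the transcript, so they are the same at $a'$. ∎

The next lemma is an instance of greedy colouring of a chordal graph [15].

**Lemma 2.** *Let $g_i:\mathbb Z_+\to[0,\infty]$ be nondecreasing with $g_i(0)=0$, and let $0\le w<\infty$. Call $(k_1,\dots,k_m)\in\mathbb Z_+^m$ admissible if $g_i(k_i)+g_j(k_j)\le w$ for all $i\ne j$. Suppose every admissible vector has total at most the integer $C$. Then the pairs $(i,k)$ with $k\ge1$ and $g_i(k)\le w$ can be assigned to $C$ timeslots so that distinct pairs $(i,k),(j,k')$ in one timeslot have $i\ne j$ and $g_i(k)+g_j(k')>w$.*

Consequently, if operator $i$ sends its $k$th packet in the timeslot of $(i,k)$, nothing is blocked at any admissible load vector.

*Proof.* There are finitely many such pairs, since $g_i(k)\le w$ forces $k\le C$. Process them in increasing order of $g_i(k)$, breaking ties by increasing $k$.

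When $(i,k)$ is reached, set $k_i=k$. For $j\ne i$, the earlier pairs $(j,k')$ with $g_i(k)+g_j(k')\le w$ form an initial segment $k'=1,\dots,k_j$, possibly with $k_j=0$. We have $g_j(k_j)\le g_i(k)$ and $g_j(k_j)+g_i(k)\le w$ for all $j\ne i$. Hence $(k_1,\dots,k_m)$ is admissible.

The pair $(i,k)$ must avoid only the timeslots of $(k-1)+\sum_{j\ne i}k_j\le C-1$ earlier pairs, so a timeslot is available. ∎

The third lemma converts covering statements into pool sizes. Given a constant $c>0$, put $\rho=m\Delta/c$ and define

$$x(a)_i=(a_i-n_0)^+/\rho,\qquad a(x)_i=n_0+\lfloor\rho x_i\rfloor .$$

For large $N$, $a(x)$ is a valid load vector for every $x\in[0,1]^m$. Norms are Euclidean.

**Lemma 3.** *In regime (1), for any of our classes of policies:*

*(a) If, for all large $N$, some policy blocks nothing whenever $\|x(a)\|\le1$, the pool size is at least $m^2/c^2$.*

*(b) If, for all large $N$, every deterministic policy blocks a packet at some $a(x)$ with $x\ge0$ and $\|x\|\le1$, the pool size is at most $m^2/c^2$.*

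*(c) For fixed $c'>c$ and large $N$, $\sum_ix_i\ge c'$ implies that $a(x)$ has total greater than $mT$.*

*Proof.* Let $D(k)$ be $N$ times the relative entropy of Bernoulli$(k/N)$ with respect to Bernoulli$(\alpha)$. By the method of types [16, Ch. 11] and Taylor expansion,

$$\frac{e^{-D(k)}}{N+1}\le\Pr(A_i=k)\le e^{-D(k)},\qquad D(k)=(1+o(1))\frac{(k-N\alpha)^2}{\Delta^2}R_N. \tag{4}$$

The second relation is uniform for $|k-N\alpha|=O(\Delta)$. Also, $D$ is nonnegative and increases above $N\alpha$. Since $R_N\gg\ln N$, factors polynomial in $N$ are $e^{o(R_N)}$.

For (a), $\|x(a)\|>1$ implies $\sum_i\min(x(a)_i,1)^2\ge1$. Hence $\sum_iD(a_i)\ge(1-o(1))(m/c)^2R_N$. There are at most $(N+1)^m$ such vectors, and each blocks at most $mN$ packets.

For (b), $a(x)$ is within distance $\rho+\sqrt m$ of the mean vector. Its probability is therefore at least $\exp(-(1+o(1))(m/c)^2R_N)$.

For (c), the total is at least $mn_0+\rho c'-m$, while $mT=mn_0+\rho c$ and $\rho\to\infty$. ∎

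By (4), $\ell_0=e^{-(1+o(1))R_N}$. With full information, (a) applies with $c=\sqrt m$ by the Cauchy–Schwarz inequality. Parts (b) and (c) apply to every $c<\sqrt m$, with $x_i=1/\sqrt m$. So full information gives pool size $m$, and $d(m,L)\le m$ for all $L$.

### B. Proof of Theorem 1

*Lower bound.* Assume $\varepsilon>0$ and let $k$ attain the maximum. Fix a deterministic silent policy. Let $F_{ij}$ be the event that $i$ or $j$ withholds a packet, or that the two collide. It depends only on $(A_i,A_j)$.

Given that $A_r\ge k_r$ for all $r$, some $F_{ij}$ must occur. So one of these events has conditional probability at least $1/\binom m2$. By independence, the conditions on $r\ne i,j$ can be dropped. Hence

$$\ell\ge\Pr(F_{ij})\ge p_i(k_i)p_j(k_j)\Big/\binom m2\ge\varepsilon\Big/\binom m2 .$$

*Upper bound.* The case $\varepsilon=1$ is trivial. Otherwise let $g_i=-\ln p_i$. The tail probabilities take finitely many values, so there is $w\ge0$ such that $g_i(k)+g_j(k')\le w$ exactly when $p_i(k)p_j(k')>\varepsilon$.

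No admissible vector has total $mT+1$, and admissibility is preserved when coordinates decrease. So Lemma 2 applies with $C=mT$.

A pair $(i,k)$ without a timeslot has $p_i(k)\le\varepsilon$. Any other pair shares its timeslot with at most $m-1$ pairs, and collides with each with probability at most $\varepsilon$. Summing over the $mN$ pairs proves the bound. ∎

### C. Proof of Theorem 2

Write $p(k)=\Pr(A\ge k)$ and $p=p(T)$.

*One timeslot.* Let $X$ be a sum of independent Bernoulli variables with means $r_i\le p$, and let $S=\sum_ir_i$. We claim that $\mathbb E(X-1)^+\ge p(S-p)$. This is clear if $S\le p$, so suppose $S>p$. We have

$$\mathbb E(X-1)^+=S-1+\prod_i(1-r_i).$$

Moving two coordinates in $(0,p)$ apart, with their sum fixed, does not increase the product. Do so until one reaches $0$ or $p$, and repeat until at most one coordinate lies in $(0,p)$. Since $S>p$, some coordinate now equals $p$. The product is then at least $(1-p)(1-(S-p))$, which gives the claim.

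*Lower bound.* Fix a deterministic silent policy. Let $u_{is}$ be the probability that $i$ transmits in timeslot $s$. Let $v_i=\mathbb EA-\sum_su_{is}\ge0$ be the expected number of packets that $i$ withholds. Operator $i$ uses at most $\min(A_i,|V|)$ timeslots of any set $V$, so

$$\sum_{s\in V}(u_{is}-p)\le\sum_{k=1}^{|V|}(p(k)-p)\le\mathbb E\min(A,T)-pT.$$

Take $V=\{s:u_{is}>p\}$ and put $r_{is}=\min(u_{is},p)$. Then

$$\sum_sr_{is}\ge\mathbb E(A-T)^+-v_i+pT.$$

The operators transmit in a given timeslot independently, and $X$ transmissions block at least $(X-1)^+$ packets. Lowering $u_{is}$ to $r_{is}$ cannot raise $\mathbb E(X-1)^+$. Applying the claim to each of the $mT$ timeslots gives

$$\ell\ge\sum_iv_i+p\Big(\sum_{i,s}r_{is}-mTp\Big)\ge p\,\ell_0+(1-p)\sum_iv_i\ge p\,\ell_0.$$

*The ring.* Timeslot $k$ of an operator is used by its own $k$th packet and by one neighbour's $(2T+1-k)$th packet. Therefore

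$$\frac\ell m=2\sum_{k=1}^Tp(k)\,p(2T+1-k)+\mathbb E(A-2T)^+. \tag{5}$$

The number of integers $k$ with $A_1\ge k$ and $A_2\ge2T+1-k$ is $(A_1+A_2-2T)^+$. Hence

$$\mathbb E(A_1+A_2-2T)^+=\sum_{k\in\mathbb Z}p(k)\,p(2T+1-k).$$

The terms with $k\ge1$ sum to the right side of (5). Balance follows from the reversal of direction and the law of large numbers. ∎

### D. Proofs of Proposition 1 and Theorem 3

*Proposition 1.* Take $c=2\sqrt{\lambda m}$, so that $\rho=\frac\Delta2\sqrt{m/\lambda}\ge\Delta$. The thresholds are increasing and satisfy

$$z_{l+1}=\frac\Delta2+\frac{2\lambda}{\Delta}z_l^2,\qquad z_L\ge\rho.$$

Suppose the load vector $a$ has $\|x(a)\|\le1$. Then $(a_i-n_0)^+\le z_{l_i+1}$, so $a_i\le K_i$ for every $i$. Also $\sum_iz_{l_i}^2\le\rho^2$, so

$$\sum_iz_{l_i+1}\le\frac{m\Delta}2+\frac{2\lambda}\Delta\rho^2=m\Delta.$$

All claims are met and nothing is blocked. Lemma 3(a) gives pool size at least $m/(4\lambda)$.

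For any load vector, an operator reporting $l_i<L-1$ has $a_i\le K_i$. One reporting $L-1$ has $K_i\ge T$ and offers nothing. So only unneeded timeslots are lent. The allocations are disjoint, and balance follows from symmetry and the law of large numbers. ∎

*The case $L=1$.* By (4), the lower bound in Theorem 2 is $e^{-(2+o(1))R_N}$. The upper bound is $m$ times the loss of two operators with full information, which has the same exponent. So $d(m,1)=2$.

*Lower bound in (2).* Take $\lambda=m^\gamma$. Then $y_L^2\ge\lambda^{2^L}=\lambda m$. If $\lambda\le m/4$, apply Proposition 1. Otherwise the claimed bound is below $1$, and not sharing achieves it.

*Upper bound in (2).* We may assume $L\ge2$. Since $d(m,L)\le m$, we may also assume $m^\gamma>114$. The plan is to find a likely load vector whose cell also contains an overloaded one.

Put $B=m^{(1+\gamma)/2}$ and define $L+1$ test values

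$$t_0=0,\qquad t_l=2^{-l}B^{\,2^{l-L}-1}\quad(1\le l\le L).$$

Since $B^{2^{1-L}}=m^\gamma$, we have

$$t_1=\frac B{2m},\qquad t_L\le\frac14,\qquad t_{l+1}=2^{l-1}Bt_l^2\quad(1\le l<L).$$

The values increase, because $t_{l+1}/t_l\ge m^\gamma/2>1$ for $l\geq1$. Also $mt_1^2=m^\gamma/4>1$.

Let $Y_1,\dots,Y_m$ be independent, with $\Pr(Y_i=t_l)=\pi_l$, where

$$\pi_l=\frac38\cdot\frac{2^{-l}}{mt_l^2}\quad(1\le l<L),\qquad\pi_0=1-\sum_{l=1}^{L-1}\pi_l\ge\frac58.$$

Then

$$\mathbb E\|Y\|^2\le\frac38,\qquad \pi_lt_{l+1}\ge\frac{3B}{16m}\quad(0\le l<L). \tag{6}$$

Fix $c<3B/32$ and a deterministic $L$-ary policy. Let $U_i$ be the largest test value that can replace $Y_i$ without changing the transcript of $a(Y)$.

Condition on the other coordinates $Y_{-i}$. By (F2), two of the $L+1$ test values, say $t_l<t_{l'}$, give the same transcript. With probability $\pi_l$ we have $Y_i=t_l$, and then $U_i\ge t_{l+1}$. By (6),

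$$\mathbb E[U_i\mid Y_{-i}]\ge\frac{3B}{16m}.$$

Let $G$ be the event $\|Y\|^2\le7/8$. Since $Y_i^2\le1/16$, it contains the event $\|Y_{-i}\|^2\le3/4$. That event has probability at least $1/2$ by Markov's inequality. Hence

$$\mathbb E\Big[\mathbf 1_G\sum_iU_i\Big]\ge\frac{3B}{32}.$$

Fix an outcome in $G$ with $\sum_iU_i\ge3B/32$. By (F1), $a(x)$ lies in the cell of $a(Y)$ whenever $x_i\in\{Y_i,U_i\}$ for all $i$. By Lemma 3(c), $a(U)$ has total greater than $mT$ for large $N$.

Let $i,j$ be given by Lemma 1 for $a(U)$. Let $x$ agree with $U$ in coordinates $i,j$ and with $Y$ elsewhere. A packet is blocked at $a(x)$, and $\|x\|^2\le7/8+2/16=1$. Applying Lemma 3(b) and letting $c\uparrow3B/32$ gives

$$d(m,L)\le(32/3)^2m^2/B^2\le114\,m^{1-\gamma}.$$

*The threshold in $L$.* If $L-\log_2\log_2m\to-\infty$, then $m^\gamma\to\infty$, and (2) gives $d(m,L)/m\to0$.

For the other direction, let $0<\eta\le1$ and $\lambda=(1+\eta)/4$. Then

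$$y_{l+1}-y_l=(y_l-\tfrac12)^2+\eta/4,$$

so $y_l\ge2$ after $\lceil8/\eta\rceil$ steps. After $r$ further steps, $y_l\ge2^{2^r}$. Thus $L\ge\log_2\log_2m+8/\eta+1$ implies $y_L\ge m$. Proposition 1 then gives $d_{\rm sim}(m,L)\ge m/(1+\eta)$. ∎

### E. Proof of Theorem 4

We will use the equivalent form

$$J_\Theta(x)=\sum_rQ_r(x_r)^2+\max_{i\ne j}\big[(x_i^2-Q_i(x_i)^2)+(x_j^2-Q_j(x_j)^2)\big]. \tag{7}$$

Since $\max_ix_i^2\le J_\Theta(x)\le\|x\|^2$, we have $\sqrt m\le c(\Theta)\le m$.

*Achievability.* Fix $\Theta$ and take $c=c(\Theta)$. Each operator keeps $n_0$ timeslots for its first $n_0$ packets. At load vector $a$, with $x=x(a)$, operator $i$ reports $\theta_i=Q_i(x_i)$. Put $w=1-\|\theta\|^2$. If $w<0$, nothing is shared. Otherwise define

$$g_i(k)=\begin{cases}\big((k/\rho)^2-\theta_i^2\big)^+&\text{if }Q_i(k/\rho)\le\theta_i,\\ \infty&\text{otherwise.}\end{cases}$$

For an admissible vector $k$, let $x'_i=\max(k_i/\rho,\theta_i)$. Then $Q_i(x_i')=\theta_i$ and $(x_i')^2=\theta_i^2+g_i(k_i)$. By (7), $J_\Theta(x')\le1$, so $\sum_ik_i\le\rho c=m\Delta$.

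Lemma 2 now assigns the excess packets to the remaining $m\Delta$ timeslots, using only the reports. If $\|x\|\le1$, the actual excess vector $\rho x$ is admissible, because $\sum_ig_i(\rho x_i)=\|x\|^2-\|\theta\|^2\le w$. Lemma 3(a) gives $d_{\rm sim}\ge m^2/c(\Theta)^2$.

*Converse.* Fix $c<c'<c(m,L)$ and a deterministic simultaneous policy. For $t\in[0,1]$, consider the symbol that operator $i$ sends at load $n_0+\lfloor\rho t\rfloor$. For each symbol that occurs, take the least $t$ producing it. These points form a set $\Theta_i$ with $0\in\Theta_i$ and $|\Theta_i|\le L$. No monotonicity of the reports is assumed.

Choose $x$ with $J_\Theta(x)\le1$ and $\sum_ix_i\ge c'$. By Lemma 3(c), Lemma 1 applies to $a(x)$ and gives a pair $i,j$. For each $r\ne i,j$, replace $x_r$ by the least point with the same symbol. That point belongs to $\Theta_r$ and is at most $x_r$, so it is at most $Q_r(x_r)$.

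The new vector $x'$ has $\|x'\|^2\le J_\Theta(x)\le1$, and a packet is blocked at $a(x')$. Lemma 3(b), with $c\uparrow c(m,L)$, completes the proof of the formula.

*Evaluation of $c(m,L)$.* Fix $L\ge2$. Put $\nu=2^{1-L}$, $\beta=\sqrt{2/27}$ and

$$\tau_l(B)=(\beta B)^{2^{l-L}}/B\qquad(1\le l\le L).$$

Then $\tau_{l+1}=B\tau_l^2$ and $\tau_L=\beta$, and the $\tau_l$ increase when $B>1/\beta$. Let

$$c^*=\min_{B>0}\,[\,m\tau_1(B)+B\,]=\frac{2-\nu}{1-\nu}B^*,\qquad B^*=\big((1-\nu)m\beta^\nu\big)^{1/(2-\nu)},$$

where $B^*$ is the minimizer. Substituting $\nu=2\gamma/(1+\gamma)$ shows that $(m/c^*)^2$ equals the right side of (3). Note that $\sqrt m\ll c^*\ll m$. It remains to prove $c(m,L)\sim c^*$.

*Upper estimate.* Take $B=B^*$ and $\Theta_i=\{0,\tau_1,\dots,\tau_{L-1}\}$ for all $i$. Let $J_\Theta(x)\le1$ and put $w=1-\sum_iQ_i(x_i)^2\ge0$. Split the coordinates into three groups.

- Those below $\tau_1$ sum to at most $m\tau_1$.
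- Those in $[\tau_1,\tau_{L-1})$ satisfy $x_i\le BQ_i(x_i)^2$. They sum to at most $Bv$, where $v$ is their total of $Q_i(x_i)^2$.
- Let $h$ coordinates remain, and put $u=h\tau_{L-1}^2=h\beta/B$, so that $u+v+w=1$. By (7), all but at most one of them are at most $\tau_{L-1}+\sqrt{w/2}$. The exception is at most $1$.

We have $h\tau_{L-1}\le\sqrt{B/\beta}$. The AM–GM inequality gives $u\sqrt{w/2}\le\beta(u+w)^{3/2}$, so $h\sqrt{w/2}\le B(u+w)$. Altogether,

$$\sum_ix_i\le m\tau_1+B+\sqrt{B/\beta}+1=(1+o(1))c^*.$$

*Lower estimate.* Fix $\eta\in(0,1/4)$ and let $\Theta$ be arbitrary. All estimates below are uniform in $\Theta$. Let $f_i$ be the least positive element of $\Theta_i$, or $\infty$ if there is none. Let $f$ be the $\lceil\eta m\rceil$th smallest of the $f_i$. At least $(1-\eta)m$ operators have $f_i\ge f$.

If $f>2c^*/m$, give these operators $x_i=2c^*/m$ and the others zero. For large $m$, $J_\Theta(x)\le8(c^*/m)^2\le1$ and $\sum_ix_i\ge c^*$.

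Otherwise define $B$ by $\tau_1(B)=\max(f,\eta c^*/m)$. Then $B/c^*$ is bounded above and below by positive constants depending only on $\eta$ and $L$. At least $\eta m$ operators have a threshold in $(0,\tau_1]$, and hence at most $L-2$ thresholds above $\tau_1$. Each of them has no threshold in at least one of the $L-1$ intervals

$$I_l=(\tau_l,\tau_{l+1}]\quad(1\le l\le L-2),\qquad I_{L-1}=(\tau_{L-1},\infty).$$

So at least $\eta m/(L-1)$ operators miss the same $I_l$. For large $m$ their number exceeds $\tau_l^{-2}$, because $\tau_l^{-2}\le(m/(\eta c^*))^2=o(m)$. Select $h$ of them as follows.

- If $l\le L-2$, take $h=\lfloor(1-\eta)\tau_l^{-2}\rfloor$ and give each $x_i=\tau_{l+1}$.
- If $l=L-1$, take $h=\lfloor\frac23\tau_l^{-2}\rfloor$ and give each $x_i=1/\sqrt6$.

In both cases the selected operators have $Q_i(x_i)\le\tau_l$, and their coordinates sum to at least $(1-\eta)B-1$. The second case uses $\beta=2/(3\sqrt6)$.

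Give $x_i=(1-\eta)f$ to each unselected operator with $f_i\ge f$, and zero to the rest. All unselected operators have $Q_i(x_i)=0$. By (7),

$$J_\Theta(x)\le h\tau_l^2+2\max_ix_i^2.$$

For large $m$ this is at most $1-\eta+2\beta/B\le1$ in the first case, and at most $\frac23+\frac13=1$ in the second. Since $h=o(m)$ and $mf\ge m\tau_1(B)-\eta c^*$,

$$\sum_ix_i\ge\big((1-\eta)^2-o(1)\big)(B+mf)\ge\big((1-\eta)^3-o(1)\big)c^*.$$

Letting $\eta\to0$ finishes the proof. ∎

### F. Proof of Theorem 5

*Upper bound.* Let $h=\lfloor m/2\rfloor+1$, so that $(m-h)/(m-1)\le1/2$. Fix a deterministic silent coded policy, and let $X_i$ be the set of timeslots that operator $i$ uses at load $T+1$. Choose a uniformly random set $H$ of $h$ operators. Give them load $T+1$ and the others load $n_0$. Let $G_i$ count the collision-free transmissions of $i$.

Suppose a timeslot lies in exactly $k$ of the sets $X_j$, including $X_i$. Given $i\in H$, the other $k-1$ operators all lie outside $H$ with probability at most $((m-h)/(m-1))^{k-1}\le2^{1-k}$. Since $k2^{1-k}\le1$,

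$$\sum_i\mathbb E[G_i\mid i\in H]\le mT.$$

So for some $H$ and some $i\in H$ we have $G_i\le T$, and a packet is blocked. By (4), that load vector has probability $e^{-(h+o(1))R_N}$.

*Lower bound.* Let $m\ge11$, and put

$$\theta=\sqrt{e/(4m)}<\tfrac14,\qquad W=\frac{e^{1/(1-4\theta)}}{4\theta}.$$

Fix $c>m\theta+W$, and choose $\theta'>\theta$ with $m\theta'+W<c$. Give each operator $n_0+\lceil\rho\theta'\rceil$ private timeslots. Index further timeslots by the grid $\{1,\dots,n\}^m$, where $n=\lceil(\rho W)^{1/m}\rceil$. Since $n^m\sim\rho W$, all of these fit for large $N$.

Write $x=x(a)$. An operator with $x_i\le1$ sets $\phi_i=4\theta(x_i-\theta)^+$, which is at most $\min(x_i^2,4\theta)$. It transmits in its private timeslots and in every grid timeslot whose $i$th coordinate is at most $\phi_in$. An operator with $x_i>1$ uses only its private timeslots.

If $\|x\|\le1$, then $\sum_j\phi_j\le1$, so $\prod_j(1-\phi_j)\ge e^{-1/(1-4\theta)}$. The number of collision-free grid transmissions of $i$ is

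$$\lfloor\phi_in\rfloor\prod_{j\ne i}\big(n-\lfloor\phi_jn\rfloor\big)\ \ge\ n^m\phi_i\,e^{-1/(1-4\theta)}-n^{m-1}\ \ge\ \rho(x_i-\theta)^+-o(\rho).$$

Together with its private timeslots, operator $i$ has at least $a_i$ collision-free transmissions for large $N$. Lemma 3(a) gives $d_{\rm cod}(m)\ge m^2/(m\theta+W)^2$. Finally, $m\theta+W\sim\sqrt{em}$. ∎
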